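\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ep}{\varepsilon}
\newcommand{\os}{\varnothing}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\df}[1]{\textit{#1}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sep}{sep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Combinatorial demand at integer prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider demand for bundles of $n$ items when $d\geq 1$ prices range over the positive integers and the others over the positive reals. We prove that, in the worst case, exactly $(n-d+1)2^d$ observations are needed to show that no quasilinear utility makes all demanded bundles optimal. When all prices are integers, we find the sharp asymptotic size of the optimization error that can escape all tests with $\ell$ observations, as $n$ and $\ell/n$ tend to infinity. We also characterize the full demand correspondences of integer valuations at integer prices by two local properties.
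\end{abstract}

\maketitle

\section{Introduction}

We determine what must replace the law of demand when prices are quoted in cents. A consumer chooses among bundles of $n$ indivisible items, and we know her demand at every admissible price vector. When prices range over the positive reals, \citet{ce} show that she maximizes a quasilinear utility if and only if her demand is upper hemicontinuous and obeys the law of demand. Continuity serves to ensure that every optimal bundle is demanded. If one asks only that demanded bundles be optimal, which we call weak rationalizability, then the law of demand is enough. So two observations always expose a consumer who does not optimize.

Our main result (Theorem~\ref{thm:length}) is that, when $d\geq 1$ of the prices are restricted to integers, the number of observations needed to refute weak rationalizability is exactly
\[(n-d+1)2^d\]
in the worst case. A single integer price raises the number from $2$ to $2n$. If all prices are integers, a refutation may have to involve every one of the $2^n$ bundles. The size of the monetary unit plays no role.

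Shorter tests still guarantee approximate optimization. Suppose that all prices are integers, and that every $\ell$ observations are consistent with some valuation. Let $n$ and $\ell/n$ tend to infinity, with $\ell=2^{(\alpha+o(1))n}$ and $0\leq \alpha\leq 1$. We show (Theorem~\ref{thm:error}) that the worst loss of surplus, measured by the valuation that fits the demand best, is
\[\Bigl(\tfrac12-H^{-1}(\alpha)+o(1)\Bigr)\frac n\ell\]
cents, where $H$ is the binary entropy function.

A characterization by continuity and a law of demand does survive at integer prices, provided that valuations are integers and all optimal bundles are reported. It only compares price vectors that differ by one cent in one item (Theorem~\ref{thm:integer}). If either proviso is dropped, exponentially many observations can be needed (Theorem~\ref{thm:length} and Proposition~\ref{prop:snake}). Finally, weak rationalizability at integer prices is PSPACE-complete when demand is given by a circuit (Theorem~\ref{thm:pspace}).

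The link between rationalizability and cycles of observations is due to \citet{rochet}. \citet{saks} show that cycles of length two suffice on convex domains with finitely many outcomes. \citet{ashlagi} prove a converse for randomized outcomes, and \citet{kushnir} treat certain nonconvex domains. It is known that length two can be insufficient on a discrete domain; see \citet{mualem}, who also find discrete domains on which it is sufficient. We know of no earlier determination of the length that is needed on a price lattice. For finite auction data, \citet{boodaghians} identify the best additive error with an extremal cycle mean, and bound it in terms of the largest bid when short cycles are excluded. Our bound uses the whole lattice and does not depend on the level of prices. Proposition~\ref{prop:snake} and Theorem~\ref{thm:pspace} have close relatives in \citet{gartner}. They show that the shortest cycle of a unique sink orientation of the cube can have superpolynomial length, and that acyclicity of such orientations is PSPACE-complete.

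Our upper bounds come from shortening a cycle by detours along which one price changes at a time. We combine these detours with a counting argument of \citet{katona} and a coupling of \citet{marton}. The lower bounds use Gray codes and related long cycles in the cube. The proof of Theorem~\ref{thm:integer} recovers indirect utility by summing demand along paths of integer prices, a device familiar from \citet{ausubel}.

\section{Results}

\subsection{Notation}
Let $X$ be a set of $n$ items, partitioned into $I$ and $J$, with $|I|=d$ and $|J|=m=n-d$. The set of prices is $P=\Z^I_{++}\times\R^J_{++}$. Bundles $A\subseteq X$ are treated as vectors in $\{0,1\}^X$, so that $A$ costs $\ip{p,A}$. We call $A\cap I$ and $A\cap J$ the $I$-part and the $J$-part of $A$. We write $e_x$ for a unit vector, $\dist$ for Hamming distance, and $\|i-j\|$ for the cyclic distance between two integers modulo $L$.

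A \df{demand function} $D$ assigns to each $p\in P$ a nonempty family $D(p)$ of bundles. As in \citet{ce}, we require that $D(p)=\{\os\}$ when all coordinates of $p$ are large enough. A \df{valuation} is a function $v:2^X\to\R$. The \df{surplus} of $A$ at $p$ is $v(A)-\ip{p,A}$, and $D_v(p)$ is the family of bundles with the largest surplus.

\subsection{Weak rationalizability}
A demand function $D$ is \df{weakly rationalizable} if there is a valuation $v$ with $D(p)\subseteq D_v(p)$ for all $p\in P$.

An \df{observation} is a pair $(p,A)$ with $A\in D(p)$. A \df{cycle} of length $L$ is a sequence of observations $(p_i,A_i)$ indexed modulo $L$. Its \df{gain} is
\begin{equation}\label{eq:gain}
\sum_i\ip{p_i,A_i-A_{i+1}}=\sum_i\ip{p_i-p_{i-1},A_i}.
\end{equation}
The cycle is \df{violating} if its gain is positive, and \df{simple} if its bundles are distinct. We call $D$ \df{$\ell$-monotone} if it has no violating cycle of length at most $\ell$. By Rochet's theorem, this means that any $\ell$ observations are consistent with some valuation. The \df{law of demand} is $2$-monotonicity: $\ip{p-q,A-B}\leq0$ for all observations $(p,A)$ and $(q,B)$.

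\begin{theorem}\label{thm:length}
Let $1\leq d\leq n$ and $\ell=(n-d+1)2^d$. A demand function is weakly rationalizable iff it is $\ell$-monotone. There is a single-valued demand function that is $(\ell-1)$-monotone and not weakly rationalizable.
\end{theorem}

\subsection{Approximate rationalizability}
In the remaining results all prices are integers, so $P=\Z^X_{++}$.

The \df{error} $\ep(D)$ is the infimum of the numbers $\ep\geq 0$ for which some valuation $v$ satisfies
\[v(A)-\ip{p,A}\geq v(B)-\ip{p,B}-\ep\]
for all observations $(p,A)$ and all bundles $B$. Let $\ep(n,\ell)$ be the supremum of $\ep(D)$ over the $\ell$-monotone demand functions for $n$ items. Let $H(t)=-t\log_2t-(1-t)\log_2(1-t)$, and let $H^{-1}:[0,1]\to[0,\frac12]$ be its inverse.

\begin{theorem}\label{thm:error}
Let all prices be integers. If $\ell>6n+2$, then
\[\ep(n,\ell)\leq\frac{n}{2(\ell-6n-2)}.\]
If $n\to\infty$, $\ell/n\to\infty$ and $(\log_2\ell)/n\to\alpha\in[0,1]$, then
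\[\frac{\ell}{n}\,\ep(n,\ell)\longrightarrow\frac12-H^{-1}(\alpha).\]
\end{theorem}

For example, a consumer who passes all tests with $7n+2$ observations is within half a cent of optimizing some valuation, however expensive the items are. We do not determine the size of $\ep(n,\ell)$ when $\ell=O(n)$.

\subsection{Exact rationalizability}
A valuation $v$ \df{exactly rationalizes} $D$ if $D=D_v$. This is the notion used by \citet{ce}. Call $p$ and $q$ \df{adjacent} if $p-q=\pm e_x$ for some item $x$. A demand function $D$
\begin{itemize}
\item is \df{discretely continuous} if $D(p)$ and $D(q)$ have a bundle in common whenever $p$ and $q$ are adjacent;
\item obeys the \df{local strict law of demand} if, whenever $p$ and $q$ are adjacent, $A\in D(p)$ and $B\in D(q)$, we have $\ip{p-q,A-B}\leq0$, with equality only if $A\in D(q)$ and $B\in D(p)$.
\end{itemize}

\begin{theorem}\label{thm:integer}
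A demand function on $\Z^X_{++}$ is exactly rationalized by an integer valuation iff it is discretely continuous and obeys the local strict law of demand.
\end{theorem}

No test of bounded size does the same for real valuations, even if the consumer is never indifferent.

\begin{proposition}\label{prop:snake}
There is $c>0$ such that, for every $n\geq2$, some single-valued demand function on $\Z^X_{++}$ is not exactly rationalizable, although its restriction to any set of fewer than $c2^n$ price vectors is.
\end{proposition}

\subsection{Complexity}
Given an integer $M$, a Boolean circuit that maps $\{1,\dots,M\}^X$ to bundles describes a single-valued demand function on $\Z^X_{++}$ as follows. Prices above $M$ are read as $M$, and items with a price of at least $M$ are deleted from the output.

\begin{theorem}\label{thm:pspace}
It is PSPACE-complete to decide whether the demand function described by a circuit is weakly rationalizable. The problem remains hard when $M=3$ and the law of demand is guaranteed to hold.
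\end{theorem}

So, unless $\mathrm{NP}=\mathrm{PSPACE}$, failures of weak rationalizability in this model cannot always be certified in polynomial time, whether by cycles or in any other way.

\section{Proof of Theorem~\ref{thm:length}}

Given a valuation $v$, the \df{$v$-gain} of a step from an observation $(p,A)$ to a bundle $B$ is the surplus of $B$ at $p$ less the surplus of $A$ at $p$. Around a cycle, the $v$-gains add up to the gain. A cycle in which a bundle is repeated splits into two shorter cycles, whose lengths and gains add up to its own. In particular, a shortest violating cycle is simple.

The first lemma is standard \citep{rochet,boodaghians}. In it, $\ep(D)$ is defined as above for any $d$, and the mean gain of a cycle is its gain divided by its length.

\begin{lemma}\label{lem:mean}
The error $\ep(D)$ is the supremum of the mean gains of simple cycles. Moreover, $D$ is weakly rationalizable iff it has no violating cycle.
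\end{lemma}

\begin{proof}
Let $\ep$ be the supremum. Cycles of length one show that $\ep\geq0$, and splitting shows that every cycle has mean gain at most $\ep$. Adding up $v$-gains gives $\ep\leq\ep(D)$.

Suppose that $\ep$ is finite, and let $R$ be the family of bundles that are demanded at some price. For $A,B\in R$ put
\[w(A,B)=\sup\{\ip{p,A-B}:A\in D(p)\}-\ep.\]
Cycles of length two show that these weights are finite. No closed walk in $R$ has positive weight, so we may let $v(A)$ be the largest weight of a walk starting at $A$. Then $v(A)\geq w(A,B)+v(B)$ for $A,B\in R$. For $B\notin R$ put $v(B)=v(\os)$, so that $B$ always has less surplus than $\os\in R$. This valuation has error at most $\ep$. If $\ep=0$, it weakly rationalizes $D$.
\end{proof}

The next lemma is the main step toward the upper bound.

\begin{lemma}\label{lem:close}
Suppose that $D$ obeys the law of demand, and let $\Gamma=(p_k,A_k)_k$ be a shortest violating cycle. If $A_i\cap I=A_j\cap I$, then $\|i-j\|\leq m$.
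\end{lemma}

\begin{proof}
For $m=0$ this says that $\Gamma$ is simple. So let $m\geq1$, write $S=A_i\cap I=A_j\cap I$, and suppose that $\|i-j\|>m$.

Define $s\in\Z^I_{++}$ by letting $s_x$ be the lowest price of $x$ in $\Gamma$ if $x\in S$, and the highest if $x\notin S$. Then
\begin{equation}\label{eq:corner}
\ip{s-p_k|_I,\,S'-S}\geq0\qquad\text{for all $k$ and all $S'\subseteq I$.}
\end{equation}
For $r\in\R^J_{++}$ let $E(r)=\{A\cap J:A\in D(s,r)\}$.

Let $T\neq T'$ be in the range of $E$. By the law of demand there is a number $c$ such that
\[\ip{r,T-T'}\leq c\leq\ip{r',T-T'}\qquad\text{whenever $T\in E(r)$ and $T'\in E(r')$.}\]
Fix one hyperplane $\{r:\ip{r,T-T'}=c\}$ for each pair, and call a point \df{generic} if it lies on none of them. On a line in direction $e_x$ through a generic point, $E$ takes at most two values. Indeed, among three values two would agree on $x$. For those two, $\ip{r,T-T'}$ would be constant along the line, and hence equal to $c$.

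Choose $r^0$ strictly below $p_i$ on $A_i\cap J$ and strictly above $p_i$ on $J\setminus A_i$. Choose $r^m$ in the same way for $(p_j,A_j)$. Order $J$, and let $r^t$ have the first $t$ coordinates of $r^m$ and the other coordinates of $r^0$. The pair $(r^0,r^m)$ ranges over an open set, so we can make $r^0,\dots,r^m$ all generic. Pick $T^t\in E(r^t)$. The law of demand and \eqref{eq:corner} force $T^0=A_i\cap J$ and $T^m=A_j\cap J$.

Let $\eta>0$. For $t=1,\dots,m$ there are points $y^t,z^t$ of the segment $[r^{t-1},r^t]$ such that
\[T^{t-1}\in E(y^t),\qquad T^t\in E(z^t),\qquad \ip{y^t-z^t,T^{t-1}-T^t}\geq-\eta.\]
If $T^{t-1}=T^t$, take the endpoints. Otherwise these are the only two values of $E$ on the segment, so they are taken at arbitrarily close points.

We form two cycles. The first follows $\Gamma$ from index $i$ to index $j-1$, and continues with observations at $(s,z^m),\dots,(s,z^1)$ whose $J$-parts are $T^m,\dots,T^1$. The second follows $\Gamma$ from $j$ to $i-1$, and continues with observations at $(s,y^1),\dots,(s,y^m)$ whose $J$-parts are $T^0,\dots,T^{m-1}$. Both are shorter than $\Gamma$, because $\|i-j\|>m$.

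Let $G>0$ be the gain of $\Gamma$. If all inserted bundles had $I$-part $S$, the two gains would add up to
\[G+\sum_{t=1}^m\ip{y^t-z^t,T^{t-1}-T^t}\geq G-m\eta.\]
Now use the right side of \eqref{eq:gain}. The prices on $I$ do not change between inserted observations, so in each cycle only the $I$-part of the first inserted bundle matters. By \eqref{eq:corner}, replacing $S$ with the true $I$-part does not lower the gain. Hence one of the two cycles is violating when $\eta$ is small, a contradiction.
\end{proof}

\begin{lemma}\label{lem:upper}
If $d\geq1$, a shortest violating cycle has length at most $(m+1)2^d$.
\end{lemma}

\begin{proof}
Suppose that its length is $L>(m+1)2^d\geq2m+2$. Then $D$ obeys the law of demand. We count the indices with a given $I$-part as in \citet{katona}. If $0$ is one of them, Lemma~\ref{lem:close} places the others in $\{\pm1,\dots,\pm m\}$. This set is the union of the $m$ pairs $\{t,t-m-1\}$, $1\leq t\leq m$. The members of a pair are at cyclic distance $m+1$, so at most one of them qualifies. Each of the $2^d$ possible $I$-parts thus occurs at most $m+1$ times, a contradiction.
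\end{proof}

\begin{lemma}\label{lem:example}
If $d\geq1$, there is a single-valued demand function whose shortest violating cycle has length $(m+1)2^d$.
\end{lemma}

\begin{proof}
Let $N=2^d$. List the subsets of $I$ in a cyclic Gray code $S_0,\dots,S_{N-1}$, so that consecutive sets differ in one item, as do $S_{N-1}$ and $S_0$. Let
\[v(A)=2|A\cap I|+\sum_{t=1}^{|A\cap J|}(m+2-t).\]
The two parts of a bundle can be optimized separately. We record three facts about the surplus lost by a part that is not optimal.
\begin{enumerate}
\item[(a)] An $I$-part that is not optimal loses at least $1$.
\item[(b)] If a $J$-part loses less than $1$, its size differs by at most one from the size of any optimal $J$-part.
\item[(c)] If all prices on $J$ equal $1$, every $J$-part other than $J$ loses at least $1$. If they all equal $m+2$, every $J$-part other than $\os$ does.
\end{enumerate}
Fact (a) holds by integrality, and (c) is immediate. Fact (b) holds because the best surplus among $J$-parts of size $t$ has second differences at most $-1$ as a function of $t$.

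At each price, let $D$ choose the optimal $S_j$ with the largest index, together with any optimal $J$-part. We make the following exceptions.
\begin{itemize}
\item For $0\leq j\leq N-2$, let $q_j$ equal $1$ on $S_j\cap S_{j+1}$, equal $2$ on the item in which these sets differ, and equal $3$ on the rest of $I$. If $j$ is even, $q_j$ equals $1$ on $J$ and $D(q_j)=\{S_j\cup J\}$. If $j$ is odd, $q_j$ equals $m+2$ on $J$ and $D(q_j)=\{S_j\}$.
\item Let $q^*$ equal $1$ on $S_0$, $3$ on $I\setminus S_0$, and $m+2$ on $J$. Put $D(q^*)=\{S_{N-1}\}$.
\end{itemize}
All choices are optimal except the one at $q^*$. There the bundle $S_0$ is optimal, $S_{N-1}$ loses exactly $1$, and every bundle other than $S_0$ loses at least $1$. So the only step with positive $v$-gain is the step from $(q^*,S_{N-1})$ to $S_0$, and its $v$-gain is $1$.

For $T\subseteq J$, define the rank of $S_j\cup T$ to be $(m+1)j+|T|$ if $j$ is even, and $(m+1)j+m-|T|$ if $j$ is odd. Then $S_0$ has rank $0$ and $S_{N-1}$ has rank $(m+1)N-1$. A simple violating cycle contains the positive step exactly once. Its other steps have $v$-gain greater than $-1$ and start at prices other than $q^*$.

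Each of those steps raises the rank by at most one. At an ordinary price, (a) and the choice of the largest index show that the step lowers $j$ or keeps it, and in the latter case (b) applies. At $q_j$, facts (a) and (c) show that the step can only replace $S_j$ with $S_{j+1}$, which raises the rank by one. So every violating cycle has length at least $(m+1)N$.

It remains to find a violating cycle of this length. Let $0<\eta<1$, $T\subseteq J$ and $x\in J\setminus T$. Set prices equal to $1$ on $S_j\cup T$, to $3$ on $I\setminus S_j$, to $m+1-|T|\pm\eta$ on $x$, and to $m+2$ on the rest of $J$. Depending on the sign, one of $S_j\cup T$ and $S_j\cup T\cup\{x\}$ is demanded and the other loses $\eta$. So we can add or remove an item of $J$ with $v$-gain $-\eta$.

Start at $S_0$, add the items of $J$ one at a time, step to $S_1\cup J$ at $q_0$, remove the items of $J$ one at a time, and continue in this way until $S_{N-1}$ is reached. Return to $S_0$ at $q^*$. This cycle has length $(m+1)N$ and gain $1-mN\eta$, which is positive for small $\eta$.
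\end{proof}

Lemmas~\ref{lem:mean}, \ref{lem:upper} and~\ref{lem:example} prove the theorem.

\section{Proof of Theorem~\ref{thm:error}}

\subsection{The upper bound}
We use the following form of the coupling argument of \citet{marton}.

\begin{lemma}\label{lem:entropy}
Let $W\subseteq\{0,1\}^n$ have $w\geq1$ elements, and let $Z$ be uniform on $\{0,1\}^n$. Then
\[\mathbf E\dist(Z,W)\leq n\Bigl(\tfrac12-H^{-1}\bigl(\tfrac1n\log_2w\bigr)\Bigr).\]
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Generate a uniform element $Y$ of $W$ by setting $Y_t=1$ iff $\xi_t\leq\pi_t$, where $\pi_t$ is the conditional probability of a $1$ given $Y_1,\dots,Y_{t-1}$. Set $Z_t=1$ iff $\xi_t\leq\frac12$. With $\bar\pi=\frac1n\sum_t\mathbf E\min(\pi_t,1-\pi_t)$, we have $\mathbf E\dist(Z,Y)=n(\frac12-\bar\pi)$. The chain rule for entropy and the concavity of $H$ give $\log_2w=\sum_t\mathbf EH(\pi_t)\leq nH(\bar\pi)$.
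\end{proof}

\begin{lemma}\label{lem:windows}
If $1\leq w\leq s$ are integers with $s+w\leq\ell-6n-1$, then
\[\ep(n,\ell)\leq\frac ns\Bigl(\tfrac12-H^{-1}\bigl(\tfrac1n\log_2w\bigr)\Bigr).\]
\end{lemma}

\begin{proof}
Let $D$ be $\ell$-monotone. Consider a simple cycle of observations $o_i=(p_i,A_i)$, with length $L$ and gain $G>0$. Then $L>\ell$. By Lemma~\ref{lem:mean} it is enough to bound $G/L$.

A walk is a finite sequence of observations. A step from $(p,A)$ to $(q,B)$ contributes $\ip{p,A-B}$ to its gain. The \df{round trip} of a walk is its gain plus the gain of its reversal, which is the sum of $\ip{p-q,A-B}$ over its steps.

Fix a selection $f(p)\in D(p)$, and an integer $M\geq2$ that bounds all prices in the cycle. For $Z\subseteq X$, let $q^Z$ equal $1$ on $Z$ and $M$ elsewhere, and let $o^Z=(q^Z,f(q^Z))$. We claim that there is a walk from $o_i$ to $o^Z$ with at most $3n+1$ steps and round trip at least $-\dist(A_i,Z)$.

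First step from $o_i$ to $o^{A_i}$. This has a nonnegative round trip, since $\ip{p_i-q^{A_i},A_i-B}\geq0$ for every $B$. Then change $A_i$ into $Z$ one item at a time. Each change moves the price of a single item $x$ between $1$ and $M$. If the selected bundles at the two ends agree on $x$, take one step, with round trip $0$. Otherwise there are two adjacent prices on the way, the first agreeing on $x$ with the start and the second with the end. Passing through them takes three steps, with round trips $0$, at least $-1$, and $0$. This proves the claim. For fixed $Z$, let $g_i$ and $g_i'$ be the gains of this walk and of its reversal.

For $t=0,\dots,L-1$, the family $W_t=\{A_{ts},\dots,A_{ts+w-1}\}$ has $w$ distinct members. Choose $i_t\in\{ts,\dots,ts+w-1\}$ with $A_{i_t}$ nearest to $Z$, and put $i_L=i_0+Ls$. Then $1\leq i_{t+1}-i_t\leq\ell-6n-2$. Let $G_t$ be the gain along the cycle from $i_t$ to $i_{t+1}$. Closing this stretch through $o^Z$ gives a cycle of length at most $\ell$, so
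\[g'_{i_t}+G_t+g_{i_{t+1}}\leq0.\]
Together the stretches go around the original cycle $s$ times. Therefore
\[sG\leq-\sum_{t=0}^{L-1}(g_{i_t}+g'_{i_t})\leq\sum_{t=0}^{L-1}\dist(Z,W_t).\]
Average over $Z$ and apply Lemma~\ref{lem:entropy}.
\end{proof}

The choice $w=1$ and $s=\ell-6n-2$ proves the first assertion of the theorem. Under the hypotheses of the second, take $w=\lceil\ell/n\rceil$ and $s=\ell-w-6n-1$. Then $s/\ell\to1$ and $(\log_2w)/n\to\alpha$, so
\[\limsup\frac\ell n\,\ep(n,\ell)\leq\frac12-H^{-1}(\alpha).\]

\subsection{The lower bound}
We first show how to extend a finite list of observations to the whole lattice without creating shorter violating cycles. Let $B(p)=\{x:p_x=1\}$ and $v_0(A)=\frac32|A|$. For $p\in\Z^X_{++}$,
\begin{equation}\label{eq:half}
v_0(A)-\ip{p,A}=\tfrac12|B(p)|-\sum_{x\in A\triangle B(p)}\bigl|p_x-\tfrac32\bigr|.
\end{equation}
Suppose we are given pairs of bundles $(B_i,A_i)$, with the $B_i$ distinct. At the price that equals $1$ on $B_i$ and $2$ elsewhere, let the demand be $\{A_i\}$; call this the $i$th \df{special} observation. At every other price $p$, let the demand be $\{B(p)\}$. We call the resulting demand function the \df{extension} of the pairs. By \eqref{eq:half}, the $v_0$-gain of a step from the $i$th special observation to a bundle $C$ is
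\begin{equation}\label{eq:special}
\tfrac12\bigl(\dist(B_i,A_i)-\dist(B_i,C)\bigr).
\end{equation}

\begin{lemma}\label{lem:extension}
If the extension has a violating cycle, then it has a simple violating cycle, of no greater length, that consists of special observations.
\end{lemma}

\begin{proof}
By \eqref{eq:half}, a step to $C$ from an observation $(p,A)$ that is not special has $v_0$-gain at most $-\frac12\dist(A,C)$. So a violating cycle contains a special observation. By \eqref{eq:special} and the triangle inequality, deleting a nonspecial observation that follows a special one does not lower the gain. Delete all nonspecial observations in this way, and then split at repeated bundles.
\end{proof}

For binary words $c,c',c''$ of equal length, let $\sep(c,c';c'')$ be the number of coordinates in which $c$ and $c'$ agree with each other and differ from $c''$. Checking one coordinate at a time gives
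\begin{equation}\label{eq:sep}
\dist\bigl((c,c'),(c'',c'')\bigr)=\dist(c,c')+2\sep(c,c';c'').
\end{equation}

The next lemma finishes the proof of the theorem. For $\alpha<1$ we let $\rho\downarrow H^{-1}(\alpha)$ and $\delta\downarrow0$ in it, and for $\alpha=1$ the upper bound already suffices.

\begin{lemma}\label{lem:lower}
Let $n\to\infty$, $\ell/n\to\infty$ and $(\log_2\ell)/n\to\alpha<1$. Fix $\rho$ with $H^{-1}(\alpha)<\rho<\frac12$, and fix $\delta\in(0,1)$. Then
\[\liminf\frac\ell n\,\ep(n,\ell)\geq(1-\delta)\bigl(\tfrac12-\rho\bigr).\]
\end{lemma}

\begin{proof}
Throughout, $n$ is large. Put
\[b=\lceil n^{1/4}\rceil,\quad K=\lceil n^{1/2}\rceil,\quad N=\lceil n^{3/4}\rceil,\quad k=\Bigl\lfloor\frac{n-2N}{b}\Bigr\rfloor,\quad h=\Bigl\lceil\frac\ell k\Bigr\rceil,\]
and $L=2kh\geq2\ell$. We construct a cycle of length $L$ that moves slowly around the cube with a small positive mean gain, and on which every shortcut is costly.

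\emph{Step 1: a slow cycle.} Let $\Sigma$ be the set of words in $\{0,1\}^b$ with at most $\rho b$ ones. Then $|\Sigma|^k\geq2^{(H(\rho)-o(1))n}\geq h$. Using a reflected Gray code over the alphabet $\Sigma$, choose distinct $z^0,\dots,z^{h-1}\in\Sigma^k$ such that consecutive terms differ in one of the $k$ blocks.

For $0\leq r<k$, let $y^r\in\{0,1\}^k$ have ones in exactly its first $r$ places, and let $y^{k+r}$ be the complement of $y^r$. Then $\dist(y^r,y^{r'})$ is the cyclic distance between $r$ and $r'$ modulo $2k$.

Write an index modulo $L$ as $i=rh+t$, with $0\leq r<2k$ and $0\leq t<h$. Define $a_i\in\{0,1\}^{kb}$ by taking $z^t$ if $r$ is even, or $z^{h-1-t}$ if $r$ is odd, and complementing the blocks in which $y^r$ has a one. A word of $\Sigma$ and the complement of a word of $\Sigma$ are at distance at least $(1-2\rho)b$. Hence the $a_i$ are distinct, and
\begin{equation}\label{eq:slow}
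1\leq\dist(a_i,a_{i+1})\leq b,\qquad \dist(a_i,a_j)\geq\beta\|i-j\|-b,
\end{equation}
where $\beta=(1-2\rho)b/h=(1-2\rho+o(1))n/\ell$. Put $\gamma=(1-\delta)\beta/2$. Since $\ell/n\to\infty$, we have $\gamma\leq\frac12$.

\emph{Step 2: labels.} Color the indices so that distinct $i,j$ with $\dist(a_i,a_j)\leq2K$ receive different colors. A greedy coloring needs at most $(n+1)^{2K}$ colors. Assign to each color an independent uniform word in $\{0,1\}^N$. For three distinct colors, $\sep$ is binomial with parameters $N$ and $\frac14$. By Hoeffding's inequality it is less than $N/8$ with probability at most $e^{-N/32}$. Since $(n+1)^{6K}e^{-N/32}<1$ and $N/8\geq K$, we can fix the words so that $\sep\geq K$ for every ordered triple of distinct colors. In particular, distinct colors have distinct words. Let $c_i$ be the word of the color of $i$.

\emph{Step 3: the demand function.} Let
\[A_i=(a_i,c_i,c_i),\qquad B_i=(a_i',c_i,c_{i+1}),\]
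padded with zeros to length $n$, where $a_i'\in\{a_i,a_{i+1}\}$ is still to be chosen. The $B_i$ are distinct: if $a_i'=a_j'$ with $i\neq j$, then $j=i\pm1$, and so $c_i\neq c_j$. Let $D$ be the extension of these pairs. By \eqref{eq:special} and \eqref{eq:sep}, the $v_0$-gain of a step from the $i$th special observation to $A_j$ is
\[g(i,j)=\tfrac12\bigl(\dist(a_i',a_i)-\dist(a_i',a_j)\bigr)-\sep(c_i,c_{i+1};c_j).\]

Call a step \df{forward} if $j=i+1$, and a \df{jump} if $j\notin\{i,i+1\}$. We have $g(i,i+1)=\pm\frac12\dist(a_i,a_{i+1})$, with the sign determined by $a_i'$. Choose the signs for $i=0,\dots,L-1$ in turn, taking the plus sign iff $\sum_{t<i}(g(t,t+1)-\gamma)\leq0$. Since $\gamma\leq\frac12$, all these partial sums, including the final one, lie in $[-b,b]$. So the full forward cycle has gain at least $\gamma L-b$. Also, any run of $t<L$ consecutive forward steps has $v_0$-gain at most $\gamma t+3b$, even if it passes index $0$.

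Now consider a jump. If $\dist(a_i,a_j)\leq K$, then $i$, $i+1$ and $j$ have distinct colors, and the $\sep$ term is at least $K$. So in all cases
\[g(i,j)\leq b-\tfrac12\max\{K,\dist(a_i,a_j)\}.\]
The maximum is at least $\delta K+(1-\delta)\dist(a_i,a_j)$. Using \eqref{eq:slow} and $K/b\to\infty$, we obtain
\begin{equation}\label{eq:jump}
g(i,j)\leq\tfrac32b-\tfrac12\delta K-\gamma\|i-j\|\leq-3b-\gamma\|i-j\|.
\end{equation}

\emph{Step 4: short cycles.} Consider a simple cycle of special observations with length between $2$ and $\ell$, and let $t$ be its number of forward steps. Since $\ell<L$, the cycle has a jump, and each maximal run of forward steps is followed by a jump. By \eqref{eq:jump} and the bound on runs, its gain is at most
\[\gamma t-\gamma\sum_{\text{jumps}}\|i-j\|.\]
The displacements of the jumps add up to $-t$ modulo $L$, and $t\leq L/2$. So the sum is at least $t$, and the gain is not positive. By Lemma~\ref{lem:extension}, $D$ is $\ell$-monotone. Lemma~\ref{lem:mean}, applied to the full forward cycle, gives
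\[\ep(D)\geq\gamma-\frac bL=\Bigl((1-\delta)\bigl(\tfrac12-\rho\bigr)+o(1)\Bigr)\frac n\ell.\qedhere\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:integer} and Proposition~\ref{prop:snake}}

\subsection{Proof of Theorem~\ref{thm:integer}}
Suppose first that $D=D_v$ for an integer valuation $v$. Adding the optimality inequalities for $A\in D(p)$ and $B\in D(q)$ gives $\ip{p-q,A-B}\leq0$. If equality holds, both inequalities are tight, so $A\in D(q)$ and $B\in D(p)$. When $p$ rises to $q=p+e_x$, the largest surplus falls by $0$ or by $1$. In the first case $D(q)\subseteq D(p)$, and in the second $D(p)\subseteq D(q)$. So both properties are necessary.

For the converse, let $D$ have both properties. Consider an edge $\{p,q\}$ of the lattice, with $q=p+e_x$, and take $C\in D(p)\cap D(q)$. If $x\notin C$, comparing $C$ with each member of $D(q)$ and of $D(p)$ in the local strict law of demand gives
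\begin{equation}\label{eq:type0}
D(q)=\{A\in D(p):x\notin A\}.
\end{equation}
If $x\in C$, the same comparison gives
\begin{equation}\label{eq:type1}
D(p)=\{A\in D(q):x\in A\}.
\end{equation}
Exactly one of these holds. The \df{type} $\tau$ of the edge is $0$ in the first case and $1$ in the second. Every bundle $A$ demanded at both ends has coordinate $A_x=\tau$.

\begin{lemma}\label{lem:potential}
There is $U:\Z^X_{++}\to\Z$ such that $U(p)-U(p+e_x)$ is the type of $\{p,p+e_x\}$, for all $p$ and $x$.
\end{lemma}

\begin{proof}
It is enough to show that the signed sum of the types around each unit square is zero. Direct edges of type $0$ toward the higher price, and edges of type $1$ toward the lower price. Then the demand set can only shrink along an arrow. Up to sign, the sum around a square is $2$ minus the number of its counterclockwise arrows.

If the sum is not zero, three arrows form a directed path through the four corners. A bundle demanded at the end of the path is then demanded at all four corners. The first and third edges of the path are parallel, so they have the same type and point in the same direction. But the first and third edges of a path around a square point in opposite directions.
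\end{proof}

Fix a bundle $A$ that is demanded at some price $p$, and let $F(q)=U(q)+\ip{q,A}$. Call a unit price change \df{favorable} if it lowers the price of an item in $A$ or raises the price of an item outside $A$. For a favorable change in the price of $x$, along an edge of type $\tau$, Lemma~\ref{lem:potential} and \eqref{eq:type0}--\eqref{eq:type1} give the following.
\begin{enumerate}
\item[(i)] $F$ does not increase, and it is unchanged iff $\tau=A_x$.
\item[(ii)] If $\tau=A_x$, then $A$ is demanded at both ends or at neither.
\item[(iii)] If $A$ is demanded before the change, then $\tau=A_x$.
\end{enumerate}

Given any $q$, let $r_x=\min(p_x,q_x)$ for $x\in A$ and $r_x=\max(p_x,q_x)$ for $x\notin A$. The price $r$ is reached by favorable changes from $p$, and also from $q$. The path from $p$ shows that $A\in D(r)$ and $F(r)=F(p)$. The path from $q$ then shows that $F(q)\geq F(r)$, with equality iff $A\in D(q)$.

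Put $v(A)=F(p)$. We have shown that $v(A)-\ip{q,A}\leq U(q)$ for all $q$, with equality iff $A\in D(q)$. If a bundle $B$ is never demanded, put $v(B)=v(\os)$; its surplus is then always less than $v(\os)\leq U(q)$. The valuation $v$ is integer and $D=D_v$. \qed

\subsection{Proof of Proposition~\ref{prop:snake}}
There is an absolute constant $c>0$ such that, for every $n\geq2$, the graph of the $n$-cube has an induced cycle $C_0,\dots,C_{L-1}$ with $L\geq2c\,2^n$ \citep{evdokimov,abbott}. The length $L$ is even. Let $u(C_j)$ be $0$ for even $j$ and $\frac12$ for odd $j$, let $u=\frac14$ off the cycle, and put $v=v_0+u$.

By \eqref{eq:half}, $B(p)$ is always optimal for $v$. Another bundle can be optimal only if $B(p)=C_j$ for an even $j$, and then, because the cycle is induced,
\[D_v(p)\subseteq\{C_{j-1},C_j,C_{j+1}\}.\]
In that case let $D$ choose the first optimal bundle in the order displayed. Otherwise let it choose $B(p)$.

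For even $j$, all three bundles are optimal at the price that equals $1$ on $C_j$ and $2$ elsewhere. If $v+g$ exactly rationalized $D$, we would therefore have $g(C_{j-1})>g(C_{j+1})$ for every even $j$, which is impossible.

On the other hand, take fewer than $L/2$ price vectors. There is an even $j$ such that $B(p)\neq C_j$ for all of them. Let $g$ be small and strictly decreasing along $C_{j+1},C_{j+2},\dots,C_{j+L-1}$. Then $v+g$ exactly rationalizes $D$ at these prices. \qed

\section{Proof of Theorem~\ref{thm:pspace}}

An item with a price of at least $M$ is not demanded, so truncating the prices of a cycle at $M$ does not lower its gain. A simple violating cycle with prices at most $M$ can be guessed one observation at a time, storing only the first and current observations, a counter up to $2^n$, and the running gain. By Lemma~\ref{lem:mean} and the equality $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \citep{savitch}, the problem is in PSPACE.

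For hardness we use the following PSPACE-complete problem \citep[see][]{papadimitriou}. Given a directed graph on $\{0,1\}^r$ whose edge relation is computed by a circuit, decide whether there is a path from a vertex $s$ to a vertex $t$. We may assume that there are no loops, that $s\neq t$, and that $(s,t)$ is not an edge.

Encode a vertex $u$ by the word $c(u)\in\{0,1\}^{4r^2}$ that records, for all positions $i,j\leq r$ and all bits $\sigma,\sigma'$, whether $u_i=\sigma$ and $u_j=\sigma'$. Every codeword has $r^2$ ones, and $u$ can be read off from $c(u)$. If $w\notin\{u,u'\}$, choose $i$ and $j$ with $w_i\neq u_i$ and $w_j\neq u'_j$. The coordinate indexed by $(i,j,w_i,w_j)$ shows that
\[\sep(c(u),c(u');c(w))\geq1.\]

Let $A_u=(c(u),c(u))$. For each edge $(u,u')$, take the pair $(B,A_u)$ with $B=(c(u),c(u'))$. Take one extra pair $(B,A_t)$ with $B=(\tilde c,c(s))$, where $\tilde c$ is obtained from $c(t)$ by changing one coordinate in which it differs from $c(s)$. The word $\tilde c$ is not a codeword, so the bundles $B$ are distinct. The extension $D$ of these pairs is described by a circuit with $M=3$, which can be constructed in polynomial time.

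We compute $v_0$-gains by \eqref{eq:special} and \eqref{eq:sep}. A step from the observation of the edge $(u,u')$ to $A_w$ has $v_0$-gain $0$ if $w\in\{u,u'\}$, and at most $-1$ otherwise. A step from the extra observation to $A_w$ has $v_0$-gain $1$ if $w=s$, and at most $0$ otherwise. So a simple cycle of special observations is violating exactly when it consists of the extra step from $A_t$ to $A_s$ and a directed path from $s$ to $t$. Such a cycle has length at least three. By Lemmas~\ref{lem:mean} and~\ref{lem:extension}, $D$ obeys the law of demand, and it is weakly rationalizable iff there is no path from $s$ to $t$. Since PSPACE is closed under complement, the theorem follows. \qed

\end{document}
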